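# On the sufficiency of linear models for dynamic pricing: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who repeatedly fits a straight line to a nonlinear demand curve, and prices as if the fit were exact, can still converge to the optimal price. This is the main theorem of Besbes and Zeevi (2015). We give a half-page proof based on one inequality that holds on every sample path. It needs no tail estimates, and it works under weaker conditions on both the noise and the batch sizes. The same inequality yields regret of order $\sqrt T$ when batches grow below an explicit critical rate. Above that rate, we show that the original regret bound fails.

**Keywords:** model misspecification, dynamic pricing, least squares, contraction, regret.

## 1 Introduction

Tukey (1962) gave statisticians a well-known piece of advice:

> *"Far better an approximate answer to the right question, which is often vague, than an exact answer to the wrong question, which can always be made precise."*

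A seller who maximizes revenue under a linear model, when demand is not linear, is answering the wrong question exactly. Besbes and Zeevi (2015), henceforth BZ, showed that if she keeps refitting the line near her current price, her answers converge to the right one. Our aim is to show how little is needed to prove this.

### 1.1 The problem and key questions

The BZ policy works in stages. In each stage it posts two nearby prices, fits a line $\hat\alpha-\hat\beta p$, and moves to the feasible price closest to $\hat\alpha/(2\hat\beta)$. If the fitted line were exactly tangent to the demand curve, this update would be a contraction toward the optimal price.

The difficulty is the random denominator $\hat\beta$, which may be close to zero or have the wrong sign. BZ expand the update on an event where the estimates are accurate, and control the complementary event by large deviations. We ask whether this can be avoided.

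### 1.2 Main findings and qualitative insights

It can. Multiplying through by the denominator gives

$$|\text{new price error}|\ \le\ \gamma\,|\text{old price error}|+\text{constant}\times\text{estimation error},\qquad \gamma<1,$$

for *every* realization of the noise. Taking $L^2$ norms finishes the proof of consistency (Theorem 1). The good event, the large deviations lemma, the expansion in the estimated parameters, the burn-in period and the unrolling of the recursion all disappear. So do BZ's exponential moment assumption and the logarithm in their condition on batch sizes.

BZ's second theorem asserts regret $O((\log T)^2\sqrt T)$ when batches grow geometrically at a rate $\nu>1$. Read as a claim about every $\nu>1$, **that statement is false**: for exponential demand and $\nu=256$, the regret can reach order $T^{3/4}$. We identify the critical rate. Below it we prove the bound without logarithms, as BZ conjectured (Theorem 2), and above it the bound fails (Proposition 1). We also give one batch schedule that attains their bound for every demand curve they allow.

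**The remainder of the paper.** Section 2 sets up the problem. Sections 3 and 4 treat consistency and regret, and Section 5 discusses sharpness and general objectives. Complete proofs are in Appendices A and B. They rely on no result from BZ or the other papers cited.

### 1.3 Review of related work

The closest work is BZ itself. Our comments and equation references concern its March 2014 manuscript. The model, the policy, the two-point least squares formulas and the contraction underlying the proof are all theirs. What is new here is the treatment of estimation error. We know of no earlier proof of their consistency theorem that is simpler than the original.

Later work studies richer models. Chen et al. (2019) obtain a square-root rate without logarithms for a related scheme for joint pricing and inventory control, so that rate is not in itself new. Light and Wang (2026) prove convergence of local linear fitting by competing sellers under a stability condition. Baek et al. (2026) study competing sellers who fit misspecified lines to their whole history. Regret of order $\sqrt T$ is unavoidable in the worst case even for linear demand (Keskin and Zeevi 2014).

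Our tools have classical antecedents. Studying a ratio of estimates through a linear combination of its numerator and denominator is the idea behind Fieller's (1954) confidence intervals. The use of boundedness in Proposition 2 is in the spirit of Cramér (1946, §27.7), and the reweighted distance in Theorem 2 is a standard Lyapunov device. Pasupathy et al. (2018) analyze, for general stochastic recursions, the tradeoff between sample growth and contraction speed that produces our critical rate.

## 2 Problem Formulation

### 2.1 The model

Let $X=[p^{(l)},p^{(h)}]\subset\mathbb R_+$ be the price domain. Demand in period $t$ is
$$D_t=\lambda(p_t)+\varepsilon_t,$$
where the shocks are i.i.d. with mean zero and variance $\sigma^2<\infty$. On $X$, the unknown curve $\lambda$ is positive, strictly decreasing and $C^2$. The revenue $r(p)=p\lambda(p)$ has a unique maximizer $p^*$ on $X$, which is interior. We keep BZ's shape condition, part (ii) of their Assumption 1.

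**Assumption 1.** $\lambda(p)|\lambda''(p)|<2\lambda'(p)^2$ for all $p\in X$.

It follows that $\lambda'<0$ on $X$ and, by compactness,
$$\gamma_*:=\frac{\lambda(p^*)|\lambda''(p^*)|}{2\lambda'(p^*)^2}\ \le\ \gamma:=\max_{p\in X}\frac{\lambda(p)|\lambda''(p)|}{2\lambda'(p)^2}\ <\ 1.$$

### 2.2 The pricing policy

Fix $\hat p_1\in X$, positive integers $I_i$, and a bounded sequence $\delta_i>0$. Let $\mathcal P$ denote projection onto $X$. Stage $i=1,2,\dots$ has three steps.

1. Post $\hat p_i$ for $I_i$ periods, and then $\hat p_i+\delta_i$ for $I_i$ periods.
2. Fit a line $\hat\alpha_{i+1}-\hat\beta_{i+1}p$ to these $2I_i$ observations by least squares.
3. Set $\hat p_{i+1}=\mathcal P\big(\hat\alpha_{i+1}/(2\hat\beta_{i+1})\big)$. If $\hat\beta_{i+1}=0$, choose any price in $X$.

The second price may exceed $p^{(h)}$. As is implicit in BZ's Taylor expansions, we take $\lambda$ to be $C^2$ on the interval $\bar X=[p^{(l)},p^{(h)}+\sup_i\delta_i]$, which contains all posted prices.

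### 2.3 Performance metrics

The policy is *consistent* if $p_t\to p^*$ in probability. Its *regret* is
$$R(T)=Tr(p^*)-\mathbb E\sum_{t=1}^Tp_tD_t=\sum_{t=1}^T\mathbb E\,[r(p^*)-r(p_t)].$$
The second equality holds because $p_t$ is independent of $\varepsilon_t$.

## 3 Consistency of prices

### 3.1 Theory

**Theorem 1 (consistency).** *Under Assumption 1, if $\delta_i\to0$ and $\delta_i\sqrt{I_i}\to\infty$, then $p_t\to p^*$ in $L^2$, and hence in probability, from every initial price.*

This contains BZ's Theorem 1. They require the stronger condition $\delta_i\sqrt{I_i}/\log I_i\to\infty$, and also that the shocks have a finite moment generating function near zero.

### 3.2 The idea behind Theorem 1

The ratio $\hat\alpha/(2\hat\beta)$ is badly behaved: with Gaussian shocks it does not even have a mean. However, the projected price $q$ always satisfies
$$2|\hat\beta|\,|q-p^*|\ \le\ |\hat\alpha-2\hat\beta p^*|. \tag{1}$$
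For $\hat\beta\ne0$, this says that projecting onto $X$ does not increase the distance to $p^*$. For $\hat\beta=0$ it is trivial.

Nothing random is inverted in (1). Since prices are bounded, we can replace $\hat\beta$ on both sides by the true local slope $\beta$, at a cost proportional to $|\hat\beta-\beta|$. We then divide by $\beta$, which is bounded away from zero.

## 4 Revenue performance

Take $I_i=\lfloor n_i\rfloor$ and $\delta_i=I_i^{-1/4}$. The *geometric schedule* of BZ is $n_i=I_0\nu^i$, where $I_0$ is a positive integer and $\nu>1$.

**Theorem 2 (regret).** *Under Assumption 1, the following bounds hold for all $T\ge2$, with $C$ independent of $T$, $\hat p_1$ and the shock distribution.*

*(i) For the geometric schedule with $\nu\gamma_*^4<1$,*
$$R(T)\le C(1+\sigma)^2\sqrt T.$$

*(ii) For the geometric schedule with $\nu\gamma_*^4=1$, if $\gamma=\gamma_*$ or $\lambda''$ is Lipschitz on $X$,*
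$$R(T)\le C(1+\sigma)^2(\log T)^2\sqrt T.$$

*(iii) For the schedule $n_i=e^{\sqrt i}$, with no further condition,*
$$R(T)\le C(1+\sigma)^2(\log T)\sqrt T.$$

Since $\gamma_*<1$, part (i) always covers an interval of rates $\nu>1$. It covers every $\nu$ for linear demand ($\gamma_*=0$), and $\nu<16$ for exponential demand ($\gamma_*=1/2$). Part (iii) serves a seller who has no bound on $\gamma_*$.

## 5 Discussion

### 5.1 The need to limit batch growth

Near $p^*$, an initial error shrinks by a factor of about $\gamma_*$ per stage. It therefore costs about $\nu^i\gamma_*^{2i}$ in stage $i$, whereas square-root regret allows only $\nu^{i/2}$. The next result makes this precise.

**Proposition 1 (fast growth).** *Under Assumption 1, consider the geometric schedule with $\nu\gamma_*^4>1$. There is $\kappa>1/2$ such that, for any shock distribution and all sufficiently large $I_0$, some initial price gives $\limsup_{T}R(T)/T^\kappa>0$.*

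In BZ's proof of their Theorem A2, a geometrically decaying term from their (A12) is absorbed into a multiple of $(\log I_i)I_i^{-1/2}$. That step needs a restriction on $\nu$.

Example 1 in Appendix B gives an explicit counterexample for every $I_0$. It also shows that the factor $(\log T)^2$ in Theorem 2(ii) cannot be removed. We do not address the boundary case $\nu\gamma_*^4=1$ when neither condition in part (ii) holds.

### 5.2 General objectives

In their Theorems A1 and A2, BZ replace revenue by $\bar G(p)=G(p,\lambda(p))$ for a known $C^1$ function $G$. Put $m_0=\min_X\lambda$ and $m=\min_X|\lambda'|$. We use the following of their hypotheses, in place of our conditions on $r$ and Assumption 1.

- $\bar G$ has a bounded second derivative on $\bar X$, and a unique maximizer $p^*$ on $X$, which is interior.
- For $\alpha,\beta>0$, the map $x\mapsto G(x,\alpha-\beta x)$ has a unique maximizer $h(\alpha,\beta)$ and no other stationary point. This is the sense in which BZ use unimodality.
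- $h$ is $C^1$ with bounded gradient on $Q=[m_0/2,\infty)\times[m/2,\infty)$.
- The map $H(x)=h(\lambda(x)-x\lambda'(x),-\lambda'(x))$ satisfies $\gamma:=\max_X|H'|<1$.

The last item is their Assumption A1 as it is used in their (A8). Their printed formula for $H'$ has a sign misprint: the chain rule gives $H'=-\lambda''(xh_\alpha+h_\beta)$.

The update is now $\mathcal P(h(\hat\alpha,\hat\beta))$, or any point of $X$ if this is undefined.

**Proposition 2 (general objectives).** *In this setting Theorems 1 and 2 hold with $R(T)=\sum_{t\le T}\mathbb E[\bar G(p^*)-\bar G(p_t)]$, with $\gamma_*=|H'(p^*)|$, and with $H'$ in place of $\lambda''$ in Theorem 2(ii).*

## A Proofs for Sections 3 and 4

**Preliminaries.** Write $\|Z\|=(\mathbb EZ^2)^{1/2}$ and $e_i=\|\hat p_i-p^*\|$. Let $m=\min_X|\lambda'|>0$ and $M=\max_{\bar X}|\lambda''|$. Let $U_i$ and $V_i$ be the average shocks in the first and second halves of stage $i$, and set
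$$\xi_i=\delta_i+|U_i|+|U_i-V_i|/\delta_i.$$

**Proof of Theorem 1.**

*Step 1: the contraction.* Let $H(x)=x/2-\lambda(x)/(2\lambda'(x))$. Then $H'=\lambda\lambda''/(2\lambda'^2)$, and $r'(p^*)=0$ gives $H(p^*)=p^*$. Hence
$$|H(x)-p^*|\le\gamma|x-p^*|,\qquad x\in X. \tag{2}$$

*Step 2: one stage.* Write $x=\hat p_i$, $q=\hat p_{i+1}$ and $\beta=-\lambda'(x)\ge m$. The fitted line $\hat\alpha-\hat\beta p$ passes through the average demands at the two posted prices, so
$$\hat\alpha=\lambda(x)+U_i+\hat\beta x,\qquad \hat\beta=\frac{\lambda(x)-\lambda(x+\delta_i)+U_i-V_i}{\delta_i}. \tag{3}$$
By Taylor's theorem, $|\hat\beta-\beta|\le(M+1)\xi_i$. Using $x,q,p^*\in[0,p^{(h)}]$ together with (1) and (3),
$$
\begin{aligned}
2\beta|q-p^*|
&\le 2|\hat\beta|\,|q-p^*|+2p^{(h)}|\hat\beta-\beta|\\
&\le |\hat\alpha-2\hat\beta p^*|+2p^{(h)}|\hat\beta-\beta|\\
&=\big|2\beta(H(x)-p^*)+U_i+(\hat\beta-\beta)(x-2p^*)\big|+2p^{(h)}|\hat\beta-\beta|\\
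&\le 2\beta|H(x)-p^*|+|U_i|+4p^{(h)}|\hat\beta-\beta|.
\end{aligned}
$$
Divide by $2\beta$. With $K=(1+4p^{(h)}(M+1))/(2m)$, on every sample path
$$|\hat p_{i+1}-p^*|\le|H(\hat p_i)-p^*|+K\xi_i. \tag{4}$$

*Step 3: norms.* We have $\|U_i\|=\|V_i\|=\sigma/\sqrt{I_i}$. By (2), (4) and the triangle inequality in $L^2$,
$$e_{i+1}\le\gamma e_i+K\|\xi_i\|,\qquad \|\xi_i\|\le\delta_i+\frac{\sigma(\delta_i+2)}{\delta_i\sqrt{I_i}}. \tag{5}$$
By hypothesis $\|\xi_i\|\to0$, so $\limsup e_i\le\gamma\limsup e_i$. Since $e_i\le p^{(h)}$ and $\gamma<1$, this forces $e_i\to0$. Finally, $|p_t-\hat p_i|\le\delta_i$ throughout stage $i$. ∎

**Proof of Theorem 2.** The constant $C$ may change from line to line. Put $w_i=n_i^{1/4}e_i/(1+\sigma)$, and note that $n_i/2\le I_i\le n_i$.

*Step 1: from prices to regret.* Let period $T$ lie in stage $k$. Then $\sum_{i<k}n_i\le T$. The ratios $n_{i+1}/n_i$ are bounded, so $\sum_{i\le k}n_i\le CT$. Since $r'(p^*)=0$, we have $r(p^*)-r(p)\le C(p-p^*)^2$ on $\bar X$. Therefore
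$$R(T)\le C\sum_{i\le k}I_i(e_i^2+\delta_i^2)\le C(1+\sigma)^2\sum_{i\le k}(1+w_i^2)\sqrt{n_i}. \tag{6}$$

*Step 2: the recursion.* With $\delta_i=I_i^{-1/4}\le1$, (5) gives $\|\xi_i\|\le(1+3\sigma)\delta_i$, and hence
$$w_{i+1}\le(n_{i+1}/n_i)^{1/4}(\gamma w_i+C),\qquad w_1\le C. \tag{7}$$

For the geometric schedule, (7) gives $w_i\le C$ if $\nu\gamma^4<1$, and $w_i\le Ci$ if $\nu\gamma^4=1$. Also $\sum_{i\le k}\sqrt{n_i}\le C\sqrt{n_k}\le C\sqrt T$ and $k\le C\log T$. By (6), parts (i) and (ii) hold with $\gamma$ in place of $\gamma_*$.

For $n_i=e^{\sqrt i}$, the ratio in (7) tends to one, so $w_i\le C$. Here $k\le C(\log T)^2$, and Cauchy–Schwarz gives $\sum_{i\le k}\sqrt{n_i}\le C\sqrt{kT}$. This proves (iii).

*Step 3: from $\gamma$ to $\gamma_*$.* In case (i), fix $\theta\in(\gamma_*,\nu^{-1/4})$. In case (ii) with $\lambda''$ Lipschitz, let $\theta=\gamma_*>0$. There is $L\ge0$ such that
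$$|H(x)-p^*|\le\theta ye^{Ly},\qquad y=|x-p^*|,\quad x\in X. \tag{8}$$
Indeed, in case (i) we have $|H'|\le\theta$ within some distance $y_0>0$ of $p^*$, and by (2) it suffices to make $\theta e^{Ly_0}\ge1$. In case (ii), $H'$ has a Lipschitz constant $L'$, so the left side is at most $(\theta+L'y)y$, and $L=L'/\theta$ works.

Let $\phi(y)=ye^{Ly/(1-\gamma)}$. By (8) and (2),
$$\phi(|H(x)-p^*|)\le\theta ye^{Ly}e^{L\gamma y/(1-\gamma)}=\theta\phi(y).$$
Since $\phi$ is increasing and Lipschitz on $[0,p^{(h)}]$, (4) gives
$$\phi(|\hat p_{i+1}-p^*|)\le\theta\,\phi(|\hat p_i-p^*|)+C\xi_i.$$
Thus the numbers $\|\phi(|\hat p_i-p^*|)\|$, which dominate $e_i$, satisfy the recursion in (5) with $\theta$ in place of $\gamma$ and $C$ in place of $K$. Applying Step 2 to them completes the proof. ∎

## B Supplement to Section 5

Let $T_k=2\sum_{i\le k}I_i$ be the last period of stage $k$. For the geometric schedule, $T_k$ is of order $\nu^k$. Below, $c$ denotes positive constants that do not depend on $k$.

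**Proof of Proposition 1.** Fix $\theta\in(\nu^{-1/4},\gamma_*)$. From $r'(p^*)=0$ we get
$$r''(p^*)=2\lambda'(p^*)(1-H'(p^*))<0.$$
We can therefore choose $J=[p^*-a,p^*+a]$ in the interior of $X$, with $a>0$, on which $|H'|>\theta$ and $r(p^*)-r(x)\ge c(x-p^*)^2$.

By (3), the update in stage $i$ before projection is
$$F_i(x)=\frac x2+\frac{\lambda(x)+U_i}{2b_i(x)},\qquad b_i(x)=\frac{\lambda(x)-\lambda(x+\delta_i)+U_i-V_i}{\delta_i}.$$
As $\xi_i\to0$, we have $U_i\to0$, $b_i\to-\lambda'$ and $b_i'\to-\lambda''$ uniformly on $J$, the last by uniform continuity of $\lambda''$. Hence $F_i\to H$ and $F_i'\to H'$ uniformly on $J$. By (2), $H$ maps $J$ into its interior. So there is a deterministic $\eta>0$, independent of $i$ and $I_0$, such that $\xi_i\le\eta$ implies $F_i(J)\subset J$ and $|F_i'|\ge\theta$ on $J$.

Now $\mathbb E\sum_i\xi_i\le(1+3\sigma)\sum_i\delta_i$, which tends to zero as $I_0\to\infty$. For large $I_0$, Markov's inequality shows that the event $\{\sup_i\xi_i\le\eta\}$ has probability at least $1/2$. For large $I_0$ we also have $r\le r(p^*)$ on $\bar X$, because $r(p^{(h)})<r(p^*)$. Every period then contributes nonnegative regret.

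Run the policy from the two endpoints of $J$ with the same shocks, and call the iterates $x_k^+$ and $x_k^-$. On the event above, both stay in $J$, and the mean value theorem gives $|x_k^+-x_k^-|\ge2a\theta^{k-1}$. Hence
$$(x_k^+-p^*)^2+(x_k^--p^*)^2\ge2a^2\theta^{2k-2}.$$
Counting only the first half of stage $k$, the two regrets at time $T_k$ sum to at least a constant times $(\nu\theta^2)^k$. This is of order $T_k^\kappa$, where $\kappa=\log(\nu\theta^2)/\log\nu>1/2$. One of the two initial prices therefore has the stated property. ∎

**Example 1 (exponential demand).** Let $\lambda(p)=e^{-p}$, $X=[0,2]$ and $\varepsilon_t\equiv0$. All of BZ's assumptions hold, with $p^*=1$ and $\gamma=\gamma_*=1/2$. Use the geometric schedule with any $I_0$, start at $\hat p_1=1$, and put $d_i=\hat p_i-1$. By (3), the update before projection is
$$d_{i+1}=\frac{d_i}2+\frac12\Big(\frac{\delta_i}{1-e^{-\delta_i}}-1\Big).$$
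We have $1+\delta/2\le\delta/(1-e^{-\delta})\le1+\delta$ and $\delta_i\le1$. By induction $d_i\in[0,1]$, the projection is never active, and
$$d_k\ge\frac14\sum_{j<k}2^{-(k-1-j)}\delta_j. \tag{9}$$
The price $1$ maximizes $r$ on all of $\mathbb R_+$, and for $d\in[0,1]$,
$$r(1)-r(1+d)=\int_0^d ue^{-1-u}\,du\ge\frac{d^2}{2e^2}.$$
Thus $R(T_k)\ge c\,\nu^kd_k^2$. Let $k\ge2$.

- If $\nu=256$, the first term of (9) gives $d_k\ge c2^{-k}$. Hence $R(T_k)\ge c\,64^k$, which is of order $T_k^{3/4}$.
- If $\nu=16$, then $\delta_j=I_0^{-1/4}2^{-j}$, and (9) gives $d_k\ge ck2^{-k}$. Hence $R(T_k)\ge ck^24^k$, which is of order $(\log T_k)^2\sqrt{T_k}$.

**Proof of Proposition 2.** The quadratic bound on the loss used in (6) holds for $\bar G$, so it suffices to establish (2) and (4).

The map $x\mapsto G\big(x,\lambda(p^*)+\lambda'(p^*)(x-p^*)\big)$ has derivative $\bar G'(p^*)=0$ at $p^*$. Hence $H(p^*)=p^*$, and (2) follows.

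For (4), let $x=\hat p_i$, $z=(\lambda(x)-x\lambda'(x),-\lambda'(x))$ and $\hat z=(\hat\alpha,\hat\beta)$. By (3), $|\hat z-z|\le C\xi_i$. The disc of radius $\rho=\min\{m_0,m\}/2$ about $z$ lies in $Q$. If $|\hat z-z|\le\rho$, then
$$|\hat p_{i+1}-p^*|\le|h(\hat z)-p^*|\le|H(x)-p^*|+\Big(\sup_Q|\nabla h|\Big)|\hat z-z|.$$
Otherwise, $|\hat p_{i+1}-p^*|\le p^{(h)}\le(p^{(h)}/\rho)\,|\hat z-z|$. In both cases (4) holds with a suitable constant $K$. ∎
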